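# Globally Optimal Constraint-Based Coordination for Task Offloading in Wireless Edge Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices that share an edge server decide locally when to offload, although the cost of offloading depends on what all of them do. The DCC framework of Fox, De Pellegrini and Altman coordinates them through one constraint per device. Its main theorem gives asymptotic convergence to a local minimum of an approximate objective. We reach the global minimum of that objective within any $\varepsilon>0$, in polynomial time and with one exchange of messages. We then remove the approximation. With constraints that vary over time, we compute or learn decentralized policies whose true total cost is within $\varepsilon$ of the best decentralized cost. For a fixed discount factor, the running time is polynomial in the number of devices and the size of their local models. With $L=\log(1/\varepsilon)$, its dependence on the accuracy is $2^{O(L^2)}$ for polynomial congestion penalties, and $2^{O(L^3/\log L)}$ for every unbounded penalty of at most exponential growth. Both exponents are optimal in the worst case under the Exponential Time Hypothesis.

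## 1 Introduction

In mobile edge computing, a device can process a task itself or send it to a shared server. Offloading pays off when few devices do it and becomes expensive when many do it at once. Since the devices cannot observe each other in real time, they must settle in advance how the server will be shared.

Fox, De Pellegrini and Altman [1] proposed DCC (Decentralized Coordination via CMDPs) for this purpose. Each device solves a constrained Markov decision process (CMDP) in which a parameter $\theta_i$ caps its offloading frequency. The congestion it experiences is replaced by a deterministic function of the other caps, and the vector $\theta$ is tuned by stochastic approximation. Theorem 1 of [1] states that this procedure converges to a local minimum of the resulting objective $\hat J(\theta)$.

That guarantee has no rate, and it concerns $\hat J$ rather than the true cost $J$. A local minimum of $\hat J$ can be arbitrarily worse than the global one, and even the global one can be poor for $J$. We keep the local CMDPs and change how the constraints are selected. Our contributions are the following, where $\varepsilon$ is always an error on the *total* cost of all $N$ agents.

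- **Global minimum of the DCC objective.** We minimize $\hat J$ within $\varepsilon$ for every penalty allowed in [1] (Theorem 1). For a fixed discount factor and unbounded penalty, each agent solves $\tilde O(\varepsilon^{-1/2})$ CMDPs. This number is optimal in the worst case, up to factors logarithmic in $N/\varepsilon$ (Proposition 1).
- **Global minimum of the true cost.** One constraint per agent and time slot makes the decomposition exact. We optimize these constraints within $\varepsilon$ in time polynomial in $N$, with a degree that does not depend on $\varepsilon$ (Theorem 2). Both algorithms also work from local samples (Corollary 1).
- **Matching lower bounds.** Under the Exponential Time Hypothesis (ETH), the dependence on $L=\log(1/\varepsilon)$ is the one in the table (Theorem 3).

| Objective | Penalty $d(n)$ | Time, up to a polynomial in the input size |
|---|---|---|
| $\hat J$ | linear | $2^{\Theta(L)}$ |
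| $J$ | any polynomial | $2^{\Theta(L^2)}$ |
| $J$ | $\log n$, or $n^\alpha-1$ with $0<\alpha<1$ | $2^{\Theta(L^3/\log L)}$ |

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 presents the algorithms and the lower bounds, Section 5 gives two examples, and Section 6 concludes. The longer proofs are in Appendix A.

## 2 Related works

When independent MDPs interact only through an expected budget, the problem is convex in the occupation measures [2]. Boutilier and Lu [3] compute each agent's value as a function of its budget and then solve a knapsack problem. Amaya-Corredor et al. [4] coordinate such agents by consensus on a multiplier. Both works use additive rewards, whereas congestion makes $\hat J$ nonconvex.

Large-population methods give a different kind of guarantee. Bonnans et al. [5] obtain an $O(1/N)$ gap for smooth convex costs of an average of individual contributions. Wu et al. [6] learn weakly coupled MDPs up to an $O(1/\sqrt N)$ gap. These guarantees leave a residual error at fixed $N$. Etesami [7] studies learning in Markov congestion games, with equilibria as the target. The exact team problem is a transition-independent decentralized MDP [8], and a related shortest path problem is NP-hard with two agents [9]. We know of no earlier approximation scheme for the decentralized optimum in the model of [1].

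We borrow several tools. Algorithm 1 combines the budget curves of [3] with a weighted form of sandwich approximation [10]. Daskalakis and Papadimitriou [11] approximate sums of Bernoulli variables by matching moments, and De [12] combines this with dynamic programming for stochastic knapsack. These are the closest antecedents of Algorithm 2, which also uses geometric rounding [13] and merging along a tree [14]. Packing equations into digits goes back to Karp [15]. What we add is a bound on the optimal server load, which limits both the horizon and the number of moments independently of $N$, and a reduction showing that the resulting running time is necessary.

## 3 System model

### 3.1 Markovian formulation

There are $N\ge2$ agents. Agent $i$ controls a finite MDP with kernel $p_i$, initial law $\beta_i$ and local cost $u_i(s,a)\in[0,1]$. Initial states and transitions are independent across agents. A state may offer the offloading action $a_{\rm crowd}$, and every state offers at least one other action.

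If $n$ agents offload in a slot, each of them pays $d(n)$. The penalty $d:[1,\infty)\to\mathbb R$ is continuous and strictly increasing, with $d(1)=0$. We do not impose the curvature and individual-incentive assumptions of [1]. Write $G(n)=n\,d(n)$, $G(0)=0$ and $\Delta G(n)=G(n+1)-G(n)$. The discount factor is $\gamma\in(0,1)$, and $h=1/(1-\gamma)$.

A *local policy* $\pi_i$ may use the time, the agent's own past states and actions, and private randomness. Let $x_{it}$ be its probability of offloading at time $t$. We normalize discounted sums so that constraints are frequencies:
$$U_i=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,u_i(s_{it},a_{it}),\qquad K_i=(1-\gamma)\sum_{t\ge0}\gamma^t x_{it}.$$

For $x\in[0,1]^N$, call $|x|=\sum_i x_i$ its *load* and put $x_{-i}=|x|-x_i$. Let $\Phi(x)=\mathbb E\,G(\sum_i\xi_i)$, where the $\xi_i$ are independent Bernoulli variables with means $x_i$. The function $\Phi$ is affine and nondecreasing in each coordinate. For a set $I$ of $r$ distinct indices,
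$$\partial_I\Phi(x)=\mathbb E\,\Delta^rG\Big(\sum_{j\notin I}\xi_j\Big).\tag{1}$$
With $x_t=(x_{it})_i$, the true cost of $\pi=(\pi_1,\dots,\pi_N)$ is
$$J(\pi)=\sum_iU_i+(1-\gamma)\sum_{t\ge0}\gamma^t\Phi(x_t).$$

Let $J^\star$ be its minimum over local policies. Every local policy has the same state–action law at each time as some Markov policy [16, Section 5.5]. Markov policies form a compact set in the product topology, so all minima over policies below are attained. Shared randomness cannot lower $J^\star$, as one sees by conditioning on it.

### 3.2 Constrained MDP for each agent

For $\theta\in[0,1]^N$, the objective of [1] is
$$\hat J(\theta)=\sum_i\hat J_i(\theta),\qquad \hat J_i(\theta)=\min_{\pi_i}\{U_i+K_i\,d(1+\theta_{-i}) : K_i\le\theta_i\}.$$
Its minimum is denoted by $\hat J^\star$. A *local solve* returns $\hat J_i(\theta)$ and an optimal Lagrange multiplier. This is the task of the two faster timescales of DCC, and it is a linear program when the model is known [2].

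Let $M_0$ be the least integer $M_0\ge9$ with $d((M_0+1)/2)>2h$, or $\infty$ if there is none. Set
$$M=\min\{N,M_0\}.$$
If $d$ is unbounded, then $M$ is bounded independently of $N$.

## 4 Optimizing offloading globally

### 4.1 Decomposing the two objective functions

We first bound what an agent loses by offloading less.

**Lemma 1.** *Let $\pi_i$ have offloading probabilities $x_{it}$, and let $0\le y_t\le x_{it}$. Some local policy offloads with probability at most $y_t$ at each time $t$ and has local cost at most $U_i(\pi_i)+\sum_t\gamma^t(x_{it}-y_t)$.*

*Proof.* Follow $\pi_i$. Whenever it prescribes offloading at time $t$, quit with probability $1-y_t/x_{it}$, which means never offloading from time $t$ on. Couple this process with $\pi_i$ until it quits. At time $t$ it offloads with probability at most $y_t$ and quits with probability at most $x_{it}-y_t$. Quitting at time $t$ adds at most $\gamma^t$ to the normalized cost. ∎

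For scalar constraints, define
$$v_i(y)=\min\{U_i:K_i\le y\},\qquad F(\theta)=\sum_i\big[v_i(\theta_i)+\theta_i\,d(1+\theta_{-i})\big].$$
For a *schedule* $\vartheta=(\vartheta_{it})$ with entries in $[0,1]$, write $\vartheta_i=(\vartheta_{it})_t$ and $\vartheta_t=(\vartheta_{it})_i$, and define
$$V_i(\vartheta_i)=\min\{U_i:x_{it}\le\vartheta_{it}\ \forall t\},\qquad \Psi(\vartheta)=\sum_iV_i(\vartheta_i)+(1-\gamma)\sum_t\gamma^t\Phi(\vartheta_t).$$

The function $v_i$ is nonincreasing on $[0,\infty)$, and it is convex because policies can be mixed. Lemma 1 with $y_t\equiv0$ gives $v_i(0)-v_i(y)\le hy$, so $v_i$ is $h$-Lipschitz. Lemma 1 with $y_t=\min\{x_{it},\vartheta'_{it}\}$ gives
$$V_i(\vartheta'_i)\le V_i(\vartheta_i)+\sum_t\gamma^t(\vartheta_{it}-\vartheta'_{it})\qquad\text{whenever }\vartheta_i'\le\vartheta_i.\tag{2}$$

**Lemma 2.**

1. *We have $\hat J\le F$ and $\hat J^\star=\min F=\min_\pi\sum_i[U_i+K_i\,d(1+K_{-i})]$.*
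2. *Policies attaining the values $V_i(\vartheta_i)$ satisfy $J(\pi)\le\Psi(\vartheta)$, and $J^\star=\min\Psi$.*
3. *Every minimizer of $F$ has load at most $M$. Every minimizer of $\Psi$ has load at most $M$ in each slot.*

*Proof.* See Appendix A.1. ∎

### 4.2 Coordination via global optimization of the constraints

The function $F$ is nonconvex, but it is separable once the load is fixed. Moreover, $v_i$ is the value of the local CMDP at $\theta_{-i}=0$, so agent $i$ can tabulate it alone.

**Algorithm 1.** Set $\eta=\varepsilon/(2M+2)$, $\Lambda=\lceil\log_2(Nh/\eta)\rceil$ and $Q=\lceil2Nh/\varepsilon\rceil$.

1. Each agent computes $v_i$ and a multiplier $\lambda_i$ at $0$ and at $2^{-j}$ for $0\le j\le\Lambda$.
2. While two consecutive evaluation points $0<a<b$ satisfy $(b-a)(\lambda_i(a)-\lambda_i(b))>\eta a$, the agent also evaluates their midpoint. It then sends the piecewise linear interpolant $\bar v_i$ to the server.
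3. For each multiple $S\in[0,M]$ of $1/Q$, the server minimizes $\sum_i[\bar v_i(\theta_i)+\theta_i\,d(1+S-\theta_i)]$ over multiples $\theta_i\in[0,1]$ of $1/Q$ with sum $S$. It broadcasts the best vector found.

**Theorem 1.** *For every $d$, $\gamma$ and $\varepsilon\in(0,1)$, Algorithm 1 returns $\theta$ with*
$$\hat J(\theta)\le F(\theta)\le\hat J^\star+\varepsilon.$$
*Each agent performs $O(\Lambda+\sqrt{hM\Lambda/\varepsilon})$ local solves, where $\Lambda=O(\log(Nh/\varepsilon))$. The server performs $O(NM^2Q^3)$ arithmetic operations and evaluations of $d$. The implied constants are absolute.*

*Proof.* By duality, $-\lambda_i(a)$ is a subgradient of $v_i$ at $a$. For $a>0$ the multipliers are therefore nonincreasing and lie in $[0,h]$. On $[a,b]$, the chord exceeds $v_i$ by at most $(b-a)(\lambda_i(a)-\lambda_i(b))$. On $[0,2^{-\Lambda}]$, it exceeds $v_i$ by at most $h2^{-\Lambda}\le\eta/N$. Hence
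$$0\le\bar v_i(y)-v_i(y)\le\eta\,(y+1/N).$$

Let $\bar F$ be $F$ with $\bar v_i$ in place of $v_i$. Round a minimizer of $F$ down to a grid point $\bar\theta$. Its load is at most $M$ by Lemma 2. Rounding raises $\sum_iv_i$ by at most $Nh/Q\le\varepsilon/2$ and raises no congestion term. Thus
$$F(\theta)\le\bar F(\theta)\le\bar F(\bar\theta)\le F(\bar\theta)+\eta(M+1)\le\hat J^\star+\varepsilon.$$

There are at most $\Lambda2^k$ intervals at bisection depth $k$. They have disjoint interiors and satisfy $b-a\le2^{-k}a$. Such an interval is bisected only if the multiplier drops by more than $\eta2^k$ across it. The number of bisections is therefore at most
$$\sum_{k\ge0}\min\{\Lambda2^k,\;h/(\eta2^k)\}\le4\sqrt{\Lambda h/\eta}.$$

For each of the $O(MQ)$ values of $S$, step 3 is a dynamic program over agents and partial sums, with $O(NMQ)$ states and $Q+1$ choices per state. ∎

### 4.3 Coordination via time-dependent constraints

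We now minimize the true cost. From here on, $\gamma$ is a fixed rational number, $d$ is fixed, and constants may depend on both. The input is the list of the $N$ local MDPs, with rational data of total bit length $\mathcal I$. We take $\varepsilon<1/16$ and $L=\log(1/\varepsilon)$.

**Assumption 1.** *The penalty $d$ is unbounded, and $G(n)\le(B-1)^n$ for some constant $B\ge2$. The value $G(n)$ can be computed to $b$ bits in time polynomial in $n$ and $b$.*

This covers the penalties $(n-1)^\alpha$ used in the experiments of [1], for every rational $\alpha>0$. Let $e_k(x)$ be the $k$-th elementary symmetric polynomial, so that $0\le e_k(x)\le|x|^k/k!$. Let $g_k=\Delta^kG(0)$, and note that $g_0=g_1=0<g_2$.

**Lemma 3.** *Under Assumption 1, $\Phi(x)=\sum_kg_ke_k(x)$ and $|g_k|\le B^k$. For every set $I$ of $r$ distinct indices, $|\partial_I\Phi(x)-g_r|\le B^r(e^{B|x|}-1)$.*

*Proof.* Take expectations in Newton's formula $G(n)=\sum_kg_k\binom nk$, using $\mathbb E\binom{\sum_i\xi_i}{k}=e_k(x)$. Next, $|g_k|\le\sum_j\binom kj(B-1)^j=B^k$. Finally, $\partial_I\Phi(x)=\sum_{k\ge0}g_{k+r}\,e_k((x_j)_{j\notin I})$. ∎

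By Lemmas 2 and 3, only the first few slots and moments matter. Set
$$1/\delta=\big\lceil(2h(M+1)+e^{3BM}+3)/\varepsilon\big\rceil,\qquad \ell=\lceil\log_2N\rceil,\qquad q=1+\delta/\ell.$$
Let $H=O(L)$ be the least integer with $\gamma^H\le\delta$. If $d$ is a polynomial, let $D=\deg G$. Otherwise take $2\le D=O(L/\log L)$ with $\sum_{k>D}(3BM)^k/k!\le\delta$. In both cases,
$$\sum_{k>D}|g_k|(3M)^k/k!\le\delta.\tag{3}$$
Let $\Theta$ consist of $0$ and the integer powers of $q$ in $[\delta/N,1]$.

**Algorithm 2.** Place the agents at the leaves of a binary tree of height $\ell$. An *entry* of a node assigns a schedule to each agent $i$ in the set $A$ below that node, with $\vartheta_{it}\in\Theta$ for $t<H$ and $\vartheta_{it}=0$ for $t\ge H$. Its *local cost* is $\sum_{i\in A}V_i(\vartheta_i)$.

1. Each agent lists all its entries and solves the CMDP $V_i$ for each of them.
2. Each internal node combines the entries of its two children in all possible ways. For each combination it computes the *signature*
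$$\Big(\big\lfloor\log_qe_k\big((\vartheta_{it})_{i\in A}\big)\big\rfloor\Big)_{0\le t<H,\ 1\le k\le D},\qquad\log_q0=-\infty.$$
For each signature it keeps one entry of least local cost.
3. The root discards entries whose load exceeds $3M$ in some slot. It evaluates $\Psi$ within $\delta$ on the others and broadcasts the best one. Each agent uses the Markov policy it found for its own schedule.

**Theorem 2.** *Under Assumption 1, Algorithm 2 returns local policies with $J(\pi)\le J^\star+\varepsilon$, and a number within $\varepsilon$ of $J^\star$. It runs in time*
$$2^{O(L^3/\log L)}\,\mathrm{poly}(\mathcal I).$$
*If $d$ is a polynomial, it runs in time $2^{O(L^2)}\,\mathrm{poly}(\mathcal I)$.*

*Proof.* See Appendix A.2. ∎

Coordination takes one pass up the tree and one broadcast. No messages are exchanged during execution.

### 4.4 Learning from local samples

Suppose that $p_i$ and $\beta_i$ are unknown. Each agent can estimate them from independent draws of its own initial state and transitions, and then solve its CMDPs in the estimated model. Let $n_s$ and $n_a$ bound the numbers of local states and actions.

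**Corollary 1.** *Let $\rho\in(0,1)$. With*
$$O\big(N^2\varepsilon^{-2}\,(n_s+\log(Nn_sn_a/\rho))\big)$$
*draws from each $\beta_i$ and each $p_i(\cdot\mid s,a)$, the following hold with probability at least $1-\rho$. Algorithm 1 returns $\theta$ with $\hat J(\theta)\le\hat J^\star+3\varepsilon$. Under Assumption 1, Algorithm 2 returns $\pi$ with $J(\pi)\le J^\star+3\varepsilon$.*

*If all numbers of draws tend to infinity and $\varepsilon\to0$, these costs converge almost surely to $\hat J^\star$ and $J^\star$.*

*Proof.* See Appendix A.3. ∎

### 4.5 Lower bounds

We first consider methods that, like the slow timescale of DCC, access the model only through local solves.

**Proposition 1.** *Let $d(n)=(n-1)/2$ and let $\varepsilon$ be sufficiently small. Any such method that finds $\theta$ with $\hat J(\theta)\le\hat J^\star+\varepsilon$, with probability at least $2/3$ on every instance, needs $\Omega(N/\sqrt\varepsilon)$ local solves in the worst case.*

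*Proof.* See Appendix A.4. ∎

For running times we assume ETH. By the sparsification lemma [17], it implies that no deterministic algorithm decides satisfiability of formulas with $\nu$ clauses, each of at most three literals, in time $2^{o(\nu)}$. The linear-size transformation of [18] extends this to formulas in which each variable occurs in at most three clauses.

**Theorem 3.** *Assume ETH and fix any rational $\gamma\in(0,1)$. No deterministic algorithm approximates, within $\varepsilon$,*

1. *$\hat J^\star$ in time $2^{o(L)}\,\mathrm{poly}(\mathcal I)$, if $d(n)=\kappa(n-1)$ with rational $\kappa>0$;*
2. *$J^\star$ in time $2^{o(L^2)}\,\mathrm{poly}(\mathcal I)$, if $d$ is any fixed penalty satisfying Assumption 1;*
3. *$J^\star$ in time $2^{o(L^3/\log L)}\,\mathrm{poly}(\mathcal I)$, if $d(n)=\log n$ or $d(n)=n^\alpha-1$ with rational $\alpha\in(0,1)$.*

*Proof.* See Appendix A.5. ∎

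The three exponents have a common explanation. At accuracy $\varepsilon$, one number carries about $L$ bits. The true cost depends on about $L$ slots. With the penalties of part 3, each slot also reveals about $L/\log L$ moments.

## 5 Toy examples

Both improvements in the guarantee already matter for two agents and $d(n)=n-1$.

**A local minimum can be poor.** Each agent has one state, and offloading has no local cost. Waiting costs $1$ for agent 1 and $b\in(0,1)$ for agent 2. For $0\le s<b$ and $0\le r<1/2$,
$$\hat J(s,1-r)=1+s(1-2r)+rb.$$
So $(0,1)$ is a strict local minimum of value $1$, while $\hat J(1,0)=b$ can be arbitrarily small.

**Scalar constraints can miss the true optimum.** Let $\gamma\ge1/2$ and $b=3(1-\gamma)^2$. Each agent holds one task. It can offload the task at time $0$, or pay $b$ at time $0$ to postpone. If it postpones and does not offload at time $1$, it pays $1$ in every slot $t\ge1$. There are no other local costs. The three possible plans give
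$$(U_i,K_i)=(0,\,1-\gamma),\qquad\big((1-\gamma)b,\,\gamma(1-\gamma)\big),\qquad\big((1-\gamma)b+\gamma,\,0\big).$$

At a global minimum of $\hat J$, the local policies minimize $U_1+U_2+2K_1K_2$ (see Appendix A.1). Since $K_{-i}\le1-\gamma$, the first plan is strictly best for this expression, whatever the other agent does. Both agents therefore offload at time $0$, at true cost $2(1-\gamma)$. Taking turns costs $3(1-\gamma)^3$. The ratio exceeds $266$ at the discount factor $\gamma=0.95$ used in [1].

This does not contradict Lemma 1 of [1] on linear penalties, which assumes that offloading probabilities are constant in time.

## 6 Conclusions

Coordination through constraints can be made globally optimal. Scalar constraints suffice for the DCC objective, and schedules suffice for the true decentralized cost. For the penalties in the table of Section 1, our bounds determine the dependence on the accuracy up to a constant in the exponent, assuming ETH.

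The benchmark $J^\star$ is the best decentralized cost, and a controller that observes all states may do better. Theorem 2 does not cover bounded or superexponential penalties. Its constants grow quickly as $\gamma\to1$, so it is a complexity result and we make no claim about its practical speed. The optimal dependence on $\gamma$ remains open.

## References

[1] A. Fox, F. De Pellegrini, E. Altman. Multi-agent reinforcement learning for task offloading in wireless edge networks. arXiv:2509.01257, 2025.

[2] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[3] C. Boutilier, T. Lu. Budget allocation using weakly coupled, constrained Markov decision processes. *UAI*, 2016.

[4] S. Amaya-Corredor, M. Calvo-Fullana, A. Jonsson. Scalable constrained multi-agent reinforcement learning via state augmentation and consensus for separable dynamics. *TMLR*, 2026. arXiv:2605.30461.

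[5] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, C. Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. arXiv:2204.02366, 2022.

[6] T. Wu, M. Zurek, W. Wang, Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.

[7] S. R. Etesami. High-probability Nash regret for decentralized learning in Markov α-potential games. arXiv:2609.14959, 2026.

[8] R. Becker, S. Zilberstein, V. Lesser, C. V. Goldman. Solving transition independent decentralized Markov decision processes. *JAIR* 22, 2004.

[9] M. Jonáš, A. Kučera, V. Kůr, J. Mačák, V. Řehák. Multiagent stochastic shortest path problem. arXiv:2605.06056, 2026.

[10] R. E. Burkard, H. W. Hamacher, G. Rote. Sandwich approximation of univariate convex functions with an application to separable convex programming. *Naval Research Logistics* 38, 1991.

[11] C. Daskalakis, C. Papadimitriou. Sparse covers for sums of indicators. arXiv:1306.1265, 2013.

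[12] A. De. Boolean function analysis meets stochastic optimization: an approximation scheme for stochastic knapsack. arXiv:1712.00918, 2017.

[13] C. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.

[14] J. L. Bentley, J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. *Journal of Algorithms* 1, 1980.

[15] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 1972.

[16] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[17] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS* 63, 2001.

[18] C. A. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics* 8, 1984.

## A Theoretical proofs

### A.1 Proof of Lemma 2

*Part 1.* A policy attaining $v_i(\theta_i)$ is feasible for $\hat J_i(\theta)$, so $\hat J\le F$. Policies attaining the values $\hat J_i(\theta)$ satisfy $K\le\theta$. Since $d$ is increasing,
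$$\hat J(\theta)\ge\sum_i[U_i+K_i\,d(1+K_{-i})]\ge F(K).$$
The last inequality holds for all local policies, so the three minima coincide.

*Part 2.* The first claim follows from the monotonicity of $\Phi$. Taking for $\vartheta$ the offloading probabilities of an optimal policy gives $\Psi(\vartheta)\le J^\star$, which proves the second.

*Part 3.* Loads never exceed $N$, so we may assume $M=M_0$. Let $\theta$ minimize $F$, with $\theta_i>0$. Setting $\theta_i$ to zero raises $v_i$ by at most $h\theta_i$ and saves at least $\theta_i\,d(1+\theta_{-i})$. Hence $d(1+\theta_{-i})\le h$, and $|\theta|\le1+\theta_{-i}\le M$.

Now let $\vartheta$ minimize $\Psi$, with $\vartheta_{it}>0$. By (2), setting this entry to zero raises $V_i$ by at most $\gamma^t\vartheta_{it}$. It saves exactly $(1-\gamma)\gamma^t\vartheta_{it}\,\partial_i\Phi(\vartheta_t)$ in congestion. Hence $\partial_i\Phi(\vartheta_t)\le h$.

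Suppose that $|\vartheta_t|>M$. Let $X=\sum_{j\ne i}\xi_j$, where $\xi_j$ has mean $\vartheta_{jt}$. Then $\mathbb EX>M-1\ge8$ and $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality gives $\mathbb P(X\ge\mathbb EX/2)\ge1/2$. Since $\Delta G(n)\ge d(n+1)\ge0$, equation (1) yields
$$\partial_i\Phi(\vartheta_t)\ge\tfrac12\,d\big((M+1)/2\big)>h,$$
a contradiction. ∎

### A.2 Proof of Theorem 2

**Rounding.** Let $\vartheta^\star$ minimize $\Psi$. Define $\bar\vartheta$ by rounding down to $\Theta$ for $t<H$ and setting later entries to zero. For $t<H$ we have $\vartheta^\star_{it}-\bar\vartheta_{it}\le\delta\vartheta^\star_{it}+2\delta/N$. By (2), Lemma 2 and the monotonicity of $\Phi$,
$$\Psi(\bar\vartheta)\le J^\star+h\delta(M+2)+hM\gamma^H\le J^\star+2h(M+1)\delta.\tag{4}$$
Also $|\bar\vartheta_t|\le M$ for all $t$.

**A good entry survives.** Consider a node of height $j$ with agent set $A$. We claim that it keeps an entry $\vartheta$ whose local cost is at most that of $\bar\vartheta$ restricted to $A$, and which satisfies
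$$q^{-jk}\,e_k(\bar\vartheta_{A,t})\le e_k(\vartheta_{A,t})\le q^{jk}\,e_k(\bar\vartheta_{A,t})\qquad(t<H,\ 0\le k\le D).\tag{5}$$
Here $\vartheta_{A,t}=(\vartheta_{it})_{i\in A}$.

At a leaf, take $\bar\vartheta_i$. At an internal node, combine the entries that the induction hypothesis provides for the two children. The identity
$$e_k(x,x')=\sum_{r=0}^ke_r(x)\,e_{k-r}(x')$$
has nonnegative terms, so the combination satisfies (5) with $j-1$ in place of $j$. The entry kept for its signature has no larger local cost. For $k\ge1$, its value of $e_k$ differs from that of the combination by a factor of at most $q\le q^k$. Since $e_0=1$, the claim follows.

**Accuracy.** Let $\vartheta$ be this entry at the root. Since $q^\ell\le e^\delta$, the case $k=1$ of (5) gives $|\vartheta_t|\le3M$, so $\vartheta$ is not discarded. For $k\le D$,
$$|e_k(\vartheta_t)-e_k(\bar\vartheta_t)|\le(e^{\delta k}-1)M^k/k!\le\delta(3M)^k/k!.$$
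For $k>D$, the difference is at most $(3M)^k/k!$. Lemma 3 and (3) give
$$|\Phi(\vartheta_t)-\Phi(\bar\vartheta_t)|\le\delta(e^{3BM}+1),$$
and therefore $\Psi(\vartheta)\le\Psi(\bar\vartheta)+\delta(e^{3BM}+1)$.

Inexact evaluation in step 3 loses at most $2\delta$ more. By (4) and the choice of $\delta$, the selected schedule has $\Psi\le J^\star+\varepsilon$, and its computed value lies in $[J^\star-\delta,J^\star+\varepsilon]$. Lemma 2 gives the bound on $J(\pi)$.

**Running time.** Each $V_i(\vartheta_i)$ is the value of a linear program. Its variables are the state–action probabilities at times $t<H$, subject to the flow equations and the caps $\vartheta_{it}$. Its terminal cost is the optimal value function of the MDP with $a_{\rm crowd}$ removed. A solution gives a Markov policy that never offloads from time $H$ on. All numbers in the algorithm have bit length polynomial in $\mathcal I$ and $1/\varepsilon$.

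A nonzero $e_k$ in a signature lies in $[(\delta/N)^D,N^D]$. Each coordinate of a signature therefore takes $O(D\ell\log(N/\delta)/\delta)=(\ell/\varepsilon)^{O(1)}$ values, and the same bound holds for $|\Theta|$. The total time is $(\ell/\varepsilon)^{O(HD)}\,\mathrm{poly}(\mathcal I)$.

For every integer $j\ge0$ we have $\ell^j\le j!\,e^\ell\le j!\,eN^2$. With $j=O(HD)=O(L^2)$, this gives $\ell^{O(HD)}\le2^{O(HD\log L)}N^2$. The time is thus $2^{O(HDL)}\,\mathrm{poly}(\mathcal I)$. Substituting the bounds on $H$ and $D$ completes the proof. ∎

### A.3 Proof of Corollary 1

Let $\zeta=c\,\varepsilon/N$ for a small constant $c>0$. Apply Hoeffding's inequality to the at most $2^{n_s}$ events of each of the at most $N(n_sn_a+1)$ sampled laws. With probability at least $1-\rho$, every estimated law is within total variation distance $\zeta$ of the true one. A tilde marks quantities in the estimated model.

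Under a Markov policy, a step-by-step coupling shows that the state–action laws at time $t$ in the two models are within distance $(t+1)\zeta$. Hence $|U_i-\tilde U_i|\le h\zeta$ and $|K_i-\tilde K_i|\le h\zeta$. Both $v_i$ and $\tilde v_i$ are $h$-Lipschitz, so $|v_i-\tilde v_i|\le2h^2\zeta$. Theorem 1 in the estimated model now gives
$$\hat J(\theta)\le F(\theta)\le\hat J^\star+\varepsilon+4Nh^2\zeta.$$

Let $\pi$ and $\tilde\pi$ be the outputs of Algorithm 2 in the true and estimated models. Neither offloads from time $H$ on, and each has load at most $3M$ in its own model. For small $c$ we have $NH\zeta\le1$, so both have load at most $3M+1$ in both models. By Lemma 3, both satisfy
$$|J-\tilde J|\le\omega:=\big(1+Be^{B(3M+1)}\big)Nh\zeta.$$
Therefore
$$J(\tilde\pi)\le\tilde J(\tilde\pi)+\omega\le\tilde J(\pi)+\varepsilon+\omega\le J^\star+2\varepsilon+2\omega.$$
A small enough $c$ gives both finite-sample claims.

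As the numbers of draws grow, the estimation error tends to zero almost surely. Since $\Phi$ is Lipschitz on $[0,1]^N$, the same coupling shows that $\tilde F\to F$ and $\tilde J\to J$ uniformly. This proves the last claim. ∎

### A.4 Proof of Proposition 1

Let $r=\lfloor1/(3\sqrt\varepsilon)\rfloor$. In the *base instance*, each agent starts uniformly in one of $r$ absorbing states. In state $j$, offloading has local cost $0$ and waiting costs $b_j=1-(2j-1)/(2r)$. On $[0,1]$, the function $v_i$ then interpolates $(1-y)^2/2$ linearly between multiples of $1/r$. Thus
$$F(\theta)\ge\tfrac12\sum_i(1-\theta_i)^2+\tfrac12\Big(|\theta|^2-\sum_i\theta_i^2\Big)=\tfrac{N-1}2+\tfrac12(|\theta|-1)^2,$$
with equality on that grid. Hence $\hat J^\star=(N-1)/2$.

For each agent $i$ and $1\le j<r$, form a *variant* by raising that agent's $b_j$ and lowering its $b_{j+1}$, both by $1/(4r)$. The costs stay ordered and in $[0,1]$. The function $v_i$ changes only inside $I_j=[(j-1)/r,(j+1)/r]$, and $v_i(j/r)$ drops by $1/(4r^2)>\varepsilon$. Giving $j/r$ to agent $i$ and $1-j/r$ to another agent shows that the optimum drops by more than $\varepsilon$.

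A local solve computes $\min_{0\le y\le\theta_i}[v_i(y)+y\,\theta_{-i}/2]$. A feasible $y$ and a multiplier $\lambda\ge0$ are optimal exactly when
$$-\lambda-\theta_{-i}/2\in\partial v_i(y),\qquad\lambda(\theta_i-y)=0.$$
These conditions are local in $y$. An answer in the base instance therefore remains valid in every variant, except possibly those $(i,j)$ with $y\in I_j$. There are at most three such variants. Let the solver of each variant return the base answer whenever it is valid.

Fix the random seed of a method that uses at most $T$ solves. Run it on the base instance, and append $N$ solves that evaluate its output. On all but $3(T+N)$ variants, the run and these evaluations are unchanged. On those variants the output has value at least $(N-1)/2$, so the method fails. Averaging over seeds gives $3(T+N)\ge\frac23N(r-1)$, and hence $T=\Omega(N/\sqrt\varepsilon)$. ∎

### A.5 Proof of Theorem 3

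Take a formula with $\nu$ clauses of at most three literals, in which each variable occurs in at most three clauses. The construction has integer parameters $1\le m,P\le\nu$. We use $m>1$ only for the penalties of part 3. All constants depend only on $d$ and $\gamma$.

**Step 1: packing the clauses.** Each clause shares a variable with at most six others. We can therefore color the clauses with seven colors so that clauses of equal color share no variable. Cut each color class into nonempty *slots* of at most $mP$ clauses, and each slot into $m$ possibly empty *groups* of at most $P$ clauses. This gives groups $(t,k)$ with
$$1\le t\le T\le\nu/(mP)+7,\qquad1\le k\le m.$$
No variable occurs in two groups of the same slot.

Create one agent per variable, whose *option* is a truth value. Create one agent per clause, whose option is a number $y\in\{1,2,3\}$. Thus $N\le4\nu$. An agent belongs to a group if its variable or clause occurs there. Number the clauses of group $(t,k)$ by $j=0,1,\dots$ and set
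$$R_{tk}=\sum_j4^j\big(\text{number of true literals in clause }j\;-\;y_j\big).$$
Each bracket is an integer in $[-3,2]$. Looking at the first nonzero bracket modulo $4$ shows that $R_{tk}=0$ only if all brackets vanish. So the formula is satisfiable exactly when some choice of options makes every vector $R_t=(R_{tk})_k$ zero.

Write $R_{tk}=\sum_iz_{it}$, summed over the agents of group $(t,k)$. The integer $z_{it}$ depends only on the option of agent $i$, and $|z_{it}|\le4^P$. Put $z_{it}=0$ if $i$ belongs to no group of slot $t$.

**Step 2: the offloading instance.** By Lemma 3, there is an integer constant $C_0\ge2$ such that
$$|x|\le2/C_0\quad\Longrightarrow\quad\partial_i\Phi(x)\le1\ \text{ and }\ \partial_i\partial_j\Phi(x)\ge g_2/2\quad(i\ne j).\tag{6}$$
Let $W=C_0mN$. Set $\bar x_{it}=k/W$ if $i$ belongs to group $(t,k)$, and $\bar x_{it}=0$ if it belongs to no group of slot $t$. Then $|\bar x_t|\le1/C_0$. A number $0<\eta\le4^{-P}/W$ will be fixed in Step 4.

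At time $0$, agent $i$ selects an option $o$ at a local cost $b_i(o)\in[0,1]$, also fixed in Step 4. Its state records the option and the time. At each time $t=1,\dots,T$, a task arrives independently with probability $\bar x_{it}+\eta z_{it}\in[0,2\bar x_{it}]$. The agent either offloads it at local cost $0$ or processes it at cost $1$. Without a task, and after time $T$, it waits at cost $0$.

Under every policy the load is at most $2/C_0$. By (6), switching an agent to offloading all its tasks never increases $J$. Once all agents do so, $J$ is affine in the law of each agent's option, so deterministic options are optimal. Therefore
$$hJ^\star=\min_{o_1,\dots,o_N}\Big\{\sum_ib_i(o_i)+\sum_{t=1}^T\gamma^t\,\Phi(\bar x_t+\eta z_t)\Big\}.\tag{7}$$

**Step 3: one slot tests $m$ equations.** We construct symmetric $m\times m$ matrices $\Gamma^t$, with entries bounded by a constant, that have two properties.

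- **(a)** If $i\ne j$ belong to groups $(t,k)$ and $(t,l)$, then $\partial_i\partial_j\Phi(\bar x_t)=\Gamma^t_{kl}$.
- **(b)** Every nonzero $R\in\mathbb Z^m$ satisfies $R^\top\Gamma^tR\ge\sigma:=c\,(4mW)^{-2m}$, for a rational constant $c\in(0,1]$.

If $m=1$, all derivatives in (a) are equal by symmetry. Their common value is bounded by Lemma 3 and is at least $g_2/2$ by (6). This proves both properties for every $d$ satisfying Assumption 1.

Now take a penalty from part 3, and write $\alpha=0$ for the logarithm. Extend $G$ to $y>0$ as $y\log y$ or $y^{1+\alpha}-y$. For a constant $c_\alpha>0$,
$$G''(y)=c_\alpha\int_0^\infty e^{-ys}s^{-\alpha}\,ds.$$
Integrate $G''(n+y+y')$ over $(y,y')\in[0,1]^2$ and substitute $w=1-e^{-s}$. For every integer $n\ge0$ this gives
$$\Delta^2G(n)=\int_0^1(1-w)^n\,\mu(dw),\qquad\mu(dw)=\frac{c_\alpha\,w^2\,dw}{s^{2+\alpha}(1-w)}.\tag{8}$$
The measure $\mu$ has total mass $g_2$. On $(0,1/2]$ we have $s\le\min\{2w,1\}$, so its density there is at least $c_\alpha/4$.

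Let $\Pi_t(w)=\prod_i(1-\bar x_{it}w)$, which lies in $[1/2,1]$ for $w\in[0,1]$. Define
$$\Gamma^t_{kl}=\int_0^1\frac{\Pi_t(w)}{(1-kw/W)(1-lw/W)}\,\mu(dw)\in[0,4g_2].$$
Property (a) follows from (1), (8) and $\mathbb E(1-w)^{\xi_i}=1-\bar x_{it}w$.

For (b), let $f(w)=\sum_kR_k\prod_{l\ne k}(W-lw)$. Then
$$R^\top\Gamma^tR=\int_0^1\Pi_t(w)\Big(\frac{Wf(w)}{\prod_k(W-kw)}\Big)^2\mu(dw)\ge\frac{c_\alpha}{8}\,W^{-2m}\int_0^{1/2}f(w)^2\,dw.$$
The polynomial $f$ has integer coefficients and degree less than $m$. It is nonzero, because $f(W/k)\ne0$ whenever $R_k\ne0$. The last integral is thus a positive integer multiple of $1/(4^m(2m)!)$, so it is at least $(4m)^{-2m}$. This proves (b).

**Step 4: the option costs.** Let $k(i,t)$ be the group of agent $i$ in slot $t$. Summing over the slots in which $i$ has a group, set
$$b_i(o)=\frac12+\sum_t\gamma^t\Big(-\eta\,\partial_i\Phi(\bar x_t)\,z_{it}+\frac{\eta^2}2\,\Gamma^t_{k(i,t),k(i,t)}\,z_{it}^2\Big).$$
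This depends only on the option of agent $i$.

Expand $\Phi$ to second order at $\bar x_t$. The option costs cancel the linear terms. They also supply the diagonal quadratic terms, which are absent because $\Phi$ is affine in each coordinate. Third derivatives are bounded by Lemma 3. By (a), the expression in braces in (7) therefore equals
$$C_*+\frac{\eta^2}2\sum_{t=1}^T\gamma^tR_t^\top\Gamma^tR_t+O\big((\eta N4^P)^3\big),\qquad C_*=\frac N2+\sum_{t=1}^T\gamma^t\Phi(\bar x_t).$$

Choose
$$\eta=c'\,\gamma^T\sigma\,(N4^P)^{-3},\qquad\tau=\eta^2\gamma^T\sigma/16.$$
For a small rational constant $c'>0$, we have $\eta\le4^{-P}/W$, every $b_i(o)$ lies in $[1/4,3/4]$, and the remainder is at most $\tau$ in absolute value. Round each $b_i(o)$ to a rational number with error at most $\tau/N$. Step 1 and (b) now give
$$hJ^\star\le C_*+2\tau\ \text{ if the formula is satisfiable},\qquad hJ^\star\ge C_*+6\tau\ \text{ otherwise}.$$
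An approximation of $J^\star$ within $\varepsilon=\tau/h$ thus decides satisfiability, provided $C_*$ is known within $\tau/2$. Moreover,
$$L=\log(1/\varepsilon)=\Theta(T+P+m\log\nu).\tag{9}$$

The instance and $C_*$ can be computed to the required precision in time polynomial in $\nu$. Indeed, $\Phi$ and its derivatives are obtained from (1) by convolving Bernoulli laws. For $\Gamma^t_{kk}$ in part 3, expand $(1-kw/W)^{-2}$ as a power series, which converges geometrically because $k/W\le1/2$. Then use $\int w^j\,\mu(dw)=(-1)^jg_{j+2}$, which follows from (8).

**Step 5: conclusion of the proof.** For part 2, take $m=1$ and $P=\lceil\sqrt\nu\rceil$. By (9), $L^2=\Theta(\nu)$.

For part 3, take $P=\lceil(\nu\log\nu)^{1/3}\rceil$ and $m=\lceil P/\log\nu\rceil$. Then $T=O(P)$ and $L=\Theta(P)$, so $L^3/\log L=\Theta(\nu)$.

For part 1, skip the coloring and put all clauses in one group. Then $T=m=1$, $P=\nu$ and $L=\Theta(\nu)$. Build the instance for the penalty $d_0=\gamma(1-\gamma)\,d$. Offloading is possible only at time $1$, so $K_i=\gamma(1-\gamma)x_{i1}$. By Lemma 2, the optimum $\hat J^\star$ of this instance under the penalty $d$ equals
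$$\min_\pi\Big\{\sum_iU_i+\kappa\gamma^2(1-\gamma)^2\sum_{i\ne j}x_{i1}x_{j1}\Big\}.$$
This is exactly $J^\star$ under the penalty $d_0$.

In each case, an algorithm with the excluded running time would decide satisfiability in time $2^{o(\nu)}$, contradicting ETH. ∎
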